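# Score Approximation on Fractals and Chaotic Attractors: Depth Removes the Small-Noise Blowup

Claude

*Autonomous unpublished manuscript*

## Abstract

General score approximation theorems for non-smooth data cover the support with balls of radius at most $\sqrt{t_0}$, where $t_0$ is the early stopping time. On a $d$-dimensional support they produce networks of size at least $t_0^{-d/2}$, and this has been suggested to be the price of resolving fractal structure. We show that fractals generated by smooth hyperbolic dynamics do not pay it. Let the data follow a compactly supported, ergodic stationary law of finitely many $C^\infty$ maps with no zero Lyapunov exponent. For all $\delta,\epsilon>0$, a ReLU network of width $t_0^{-\delta}$ and depth independent of $t_0$ has excess denoising loss at most $\epsilon$. For all self-similar and self-affine measures, with arbitrary overlaps, and for uniformly hyperbolic attractors, such networks also achieve small error at every noise level and sample accurately in total variation. A lower bound shows that the width exponent can tend to zero only as the depth grows.

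## 1 Introduction

Approximation theory for diffusion models began with smooth densities (Oko et al., 2023) and smooth manifolds (Zhang et al., 2026). Mu et al. (2026) removed smoothness altogether. They approximate the score of any compactly supported distribution with a network whose size is governed by the Minkowski dimension $d$ of the support.

Their network spends one module on each small ball of a cover, so its width grows at least like $t_0^{-d/2}$. They hypothesize that this blowup is an information-theoretic cost of resolving non-smooth structure.

Such a bound leaves a basic question unanswered. A network with one module per ball is large enough to tabulate the data at resolution $\sqrt{t_0}$, so it does not explain how a model could produce detail that it has not stored. Many irregular distributions arise from iterating a simple rule, and one may hope that a deep network can exploit the rule.

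A simple sampler does not automatically give a simple score, however. The score at $x$ averages over all histories of the rule that end near $x$. When the maps overlap, or contract different directions at different rates, there can be exponentially many such histories.

We show that this average can nevertheless be computed by small networks. Our main contributions are:

- **An arbitrarily small width exponent.** For every hyperbolic distribution, width $t_0^{-\delta}$ suffices at a depth independent of $t_0$ (Theorem 1). No separation, conformality, invertibility or uniform hyperbolicity is assumed.
- **An algorithm for the local mass of a fractal.** Given a small cube, we sample the histories leading to it one block at a time (Theorem 2). Importance sampling then estimates its mass (Theorem 3), and these masses yield the score (Theorem 4).
- **Necessity of depth, and a learning guarantee.** If the dimension lies strictly between $n-1$ and $n$, depth $D$ forces width $t_0^{-\Omega(1/D)}$ (Theorem 5). With enough depth, denoising score matching needs only $t_0^{-3\delta}$ samples (Corollary 1).

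## 2 Background and Related Work

We use the variance exploding scheme $p_t=p_0*\varphi_t$, where $\varphi_t$ is the density of $\mathcal N(0,t\,\mathrm{Id})$ on $\mathbb R^n$. For independent $Y\sim p_0$ and $Z\sim\mathcal N(0,\mathrm{Id})$, the optimal noise predictor is
$$e_t(x)=\mathbb E[Z\mid Y+\sqrt t Z=x]=-\sqrt t\,\nabla\log p_t(x).$$
A network $e_\theta(x,t)$ gives the score estimate $-e_\theta/\sqrt t$, which drives the backward SDE from time $T$ down to $t_0$. We measure its error by
$$\mathcal E_t=\mathbb E_{p_t}\|e_\theta(x,t)-e_t(x)\|^2,\qquad \bar{\mathcal E}=\frac1{\ln(T/t_0)}\int_{t_0}^T\mathcal E_t\,\frac{dt}t .$$
Thus $\mathcal E_t\le\epsilon$ is the usual tolerance $\epsilon/t$ on the squared score error. The average $\bar{\mathcal E}$ is the excess denoising loss when noise levels are drawn log-uniformly.

Depth counts hidden layers, and $\mathrm{Clamp}_R$ truncates each coordinate to $[-R,R]$. Logarithms written $\log$, entropies and Lyapunov exponents are in base 2 unless stated otherwise.

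### 2.1 Prior Theoretical Guarantees

Three lines of work are closest to ours.

1. **Score approximation without smoothness.** Besides Mu et al. (2026), Chakraborty et al. (2026) treat general low-dimensional laws. The preprint *Local Analyticity* (2026) obtains size $t_0^{-n/2}$ up to logarithms, with polylogarithmic dependence on accuracy. These results use no relation between different scales of the data.
2. **Networks with recursive structure.** Dym et al. (2020) express iterated function system (IFS) sets with few parameters under non-overlap assumptions. Daubechies et al. (2023) approximate refinable functions, and Mei (2025) implements denoising in tree-structured models. To our knowledge, no subpolynomial score bound was known for general overlapping self-similar measures, self-affine measures or chaotic attractors.
3. **Dimension theory of dynamical systems.** Ledrappier and Young (1985), Barreira et al. (1999), Feng and Hu (2009) and Feng (2023) express dimension through conditional entropies and Lyapunov exponents. Our Lemma 2 is an entropy-level version of their mechanism, proved directly in the generality we need. What is new is its use to construct small circuits.

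**Table 1.** Comparison with Mu et al. (2026).

| | This work | Mu et al. |
|---|---|---|
| Distributions | Hyperbolic (Definition 1) | All compactly supported |
| Width exponent in $1/t_0$ | **Any $\delta>0$** | More than $d/2$ |
| Depth as $t_0\to0$ | **Bounded** | Polylogarithmic |
| Squared score error | $\epsilon/t$, averaged or uniform in $t$ | $6\epsilon^2$ |
| Dependence on $n$ and $\epsilon$ | Not quantified | Explicit |

## 3 Main Results

This section states the results and explains the ideas. Complete proofs are in the appendix.

**Definition 1.** A compactly supported distribution $p_0$ is *hyperbolic* if it is the law of $X_0$ for a stationary ergodic process $(\omega_j,X_j)_{j\in\mathbb Z}$ with
$$X_{j+1}=f_{\omega_j}(X_j).$$
Here $\omega_j$ ranges over a finite set, each $f_a:\mathbb R^n\to\mathbb R^n$ is $C^\infty$, and the Jacobians $A_j=\nabla f_{\omega_j}(X_j)$ have no zero Lyapunov exponent. The exponent $-\infty$ is allowed.

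**Definition 2.** A *code* is a process $(\xi_j)$ on a countable alphabet, jointly stationary and ergodic with $(\omega_j,X_j)$, with the following properties. First, $H(\xi_0)<\infty$ and $\omega_j$ is a function of $\xi_j$. Second, there are $\kappa\in(0,1]$ and a stationary sequence of finite variables $\tau_a\ge0$ such that, outside a fixed null set, any two realizations whose codes agree on $[a,b]$ satisfy
$$\|X_i-X_i'\|\le 2^{-\kappa(\min\{i-a,\,b-i\}-\tau_a)},\qquad a\le i\le b. \tag{1}$$
Here $\tau_a$ is evaluated on the first realization. The code has *bounded excess entropy* if $H(\xi_{[0,m)})-mh$ is bounded in $m$, where $h$ is its entropy rate.

Every hyperbolic distribution has a code (Appendix B.2). The main examples are as follows.

- **IFS measures.** Take finitely many $C^\infty$ contractions of a closed ball, chosen independently with any fixed probabilities. This includes all self-similar and self-affine measures, whatever their overlaps. The code $\xi=\omega$ has zero excess entropy.
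- **Uniformly hyperbolic systems.** Take an equilibrium state of a Hölder potential on a mixing basic set of a $C^\infty$ Axiom A diffeomorphism, such as the SRB measure of an attractor. A Markov partition gives a code, and the Gibbs property bounds its excess entropy (Bowen, 1975). On an embedded manifold, composing with the nearest-point projection only adds exponents $-\infty$.
- **Nonuniformly hyperbolic systems.** Every compactly supported ergodic measure of a $C^\infty$ map without zero exponents is hyperbolic. The Hénon SRB measures of Benedicks and Young (1993) are examples.

**Theorem 1.** *Let $p_0$ be hyperbolic and fix $T,\delta,\epsilon>0$. There are constants $D$ and $R$ such that, for all sufficiently small $t_0$, a ReLU network of depth at most $D$ and width at most $t_0^{-\delta}$ achieves:*

1. *$\bar{\mathcal E}\le\epsilon$, with outputs in $[-R,R]^n$.*

*If $p_0$ has a code of bounded excess entropy, such networks also achieve each of the following:*

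2. *$\mathcal E_t\le\epsilon$ for every $t\in[t_0,T]$.*
3. *The backward SDE started from $p_T$ has output within total variation distance $\epsilon$ of $p_{t_0}$.*

The network for part 2 is the network for part 3 followed by $\mathrm{Clamp}_R$. Theorem 1 follows from Theorems 2 to 4, which use two conventions.

*Cells.* After a similarity, the support lies in $[0,1)^n$. Write $[x]_s$ for the dyadic cube of side $2^{-\lfloor s\rfloor}$ containing $x$, and call it a level-$s$ cell. By Borel–Cantelli and Fubini, a generic small translation ensures
$$\mathbb P\big(\operatorname{dist}(X_0,\partial[X_0]_s)>s^{-2}2^{-s}\big)\to1\qquad(s\to\infty). \tag{2}$$

*Cost.* A sequence of functions on binary strings, indexed by $k$, has *cost $\delta$* if for large $k$ it is computed by threshold circuits with at most $2^{\delta k}$ gates and depth bounded independently of $k$. A table on $\delta k$ input bits with $\mathrm{poly}(k)$ output bits has cost $O(\delta)$. Iterated addition, multiplication, comparison and division have constant-depth threshold circuits of polynomial size (Hesse et al., 2002).

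Constants in expressions such as $O(1/M)$, $O(k/M)$ and $O(1/I)$ do not depend on the parameters $M$ and $I$ introduced below. Other constants may depend on them, but never on $k$.

### 3.1 Theorem 2: Sampling the History of a Cell

Cut the code into blocks $\Xi_b=\xi_{[bm,(b+1)m)}$. Let $\pi$ be the law of $\xi_0$ and put $H_0=H(\xi_0)$. Call a block *typical* if the sum of $\log(1/\pi(\xi_j))$ over it is at most $(H_0+1)m$. There are at most $2^{(H_0+1)m}$ typical blocks, and their total probability tends to one by the ergodic theorem.

**Theorem 2.** *For every integer $M\ge4$ there are $\beta\in(0,M^{-3}]$ and an integer $B$ with the following property. Put $m=\lfloor\beta k\rfloor$, $U=(\Xi_b)_{-B\le b<B}$ and $Q=[X_0]_k$. There are a partial map $\mathrm{Dec}$ from strings of typical blocks to level-$k$ cells, and a probability kernel $q(u\mid Q)$ whose values have $O(k)$ binary digits, such that:*

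1. *Testing $\mathrm{Dec}(u)=Q$ has cost $O(1/M)$. So does drawing $u\sim q(\cdot\mid Q)$ from random bits and returning $q(u\mid Q)$.*
2. *For large $k$, with probability $1-O(M^{-1/2})$,*
$$\mathrm{Dec}(U)=Q\quad\text{and}\quad \mathbb P(U\mid Q)\le2^{k/\sqrt M}\,q(U\mid Q).$$

The sampler extends the history outward from time 0. Suppose it has reached distance $j$. It then knows the symbols so far, and a position $j$ steps away to precision $2^{-k}$. We show that the entropy of the next symbol depends asymptotically only on the ratio $k/j$.

Hence a much closer position, known to proportionally fewer digits, predicts almost equally well. That short context fits in a small table. It can be recovered from the available information by solving a polynomial feasibility problem of bounded size.

### 3.2 Theorem 3: Computing Cell Masses

**Theorem 3.** *Let $p_0$ be hyperbolic and $\delta,\eta>0$. There are functions $w_k$ on level-$k$ cells, of cost $\delta$, with*
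$$w_k(Q)\ge2^{-(n+1)k},\qquad \sum_Qw_k(Q)\le4, \tag{3}$$
*whose normalizations $\bar w_k$ satisfy, for large $k$,*
$$\sum_Qp_0(Q)\log\frac{p_0(Q)}{\bar w_k(Q)}\le\eta k .$$
*If $p_0$ has a code of bounded excess entropy, one can instead require $\sum_Q|p_0(Q)-\bar w_k(Q)|\le\eta$.*

The proof uses $q$ as an importance sampling proposal, as in Burda et al. (2016). The number of samples needed is governed by the likelihood ratio (compare Chatterjee and Diaconis, 2018), however many histories there are. We then fix the random bits, following Adleman (1978).

### 3.3 Theorem 4: Neural Network Approximation

Fix an integer $I\ge2$. Let $k$ be the least multiple of $I$ with $2^{-k}\le t_0$, and put $k_i=ik/I$. Define a probability measure $\nu$ on the unit cube by
$$\nu(Q')=\nu(Q)\,\frac{w_{k_i}(Q')}{\sum_{Q''\subset Q}w_{k_i}(Q'')}. \tag{4}$$
Here $Q$ has level $k_{i-1}$, and $Q',Q''\subset Q$ have level $k_i$. Inside a level-$k$ cell, take $\nu$ proportional to $p_0$, or uniform if that cell has no $p_0$-mass. Let $e_t^\nu$ be the noise predictor of $\nu_t=\nu*\varphi_t$.

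**Theorem 4.** *Suppose the weights have cost $1/I$ and satisfy (3). For small $t_0$ there is a ReLU network with bounded outputs, depth independent of $t_0$ and width $t_0^{-O(1/I)}$ such that*
$$\mathbb E\|e_\theta(x,t)-e^\nu_t(x)\|^2\le k^{-2}\qquad\text{for all }t\in[t_0,T],$$
*both for $x\sim p_t$ and for $x\sim\nu_t$.*

Like the network of Mu et al., this one forms a Gaussian-weighted average over small cells. It visits only the cells near its input, and computes their masses when they are needed.

### 3.4 Theorem 5: Depth Is Necessary

Say that $p_0$ has *exact dimension $d$* if $\log p_0(B(y,r))/\log r\to d$ as $r\to0$ for $p_0$-almost every $y$.

**Theorem 5.** *Let $p_0$ be compactly supported with exact dimension $d\in(n-1,n)$. For all sufficiently small $t_0$, every ReLU network of depth $D$ and width $W$ with $\bar{\mathcal E}\le(n-d)/4$ satisfies*
$$W+1\ge t_0^{-(d-n+1)/(4D)} .$$

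This applies to the Cantor measure on the line and to the Sierpiński gasket in the plane. For them, the optimal width exponent is positive at every fixed depth and tends to zero as the depth grows.

#### 3.4.1 Extension: Learning Below the Sample Spacing

**Corollary 1.** *Let $p_0,D,R$ be as in part 1 of Theorem 1. Draw $N\ge t_0^{-3\delta}$ independent triples $(Y_i,Z_i,t_i)$, with $t_i$ log-uniform on $[t_0,T]$. Among networks of depth at most $D$ and width at most $t_0^{-\delta}$ followed by $\mathrm{Clamp}_R$, let $e_\theta$ minimize*
$$\frac1N\sum_i\|e_\theta(Y_i+\sqrt{t_i}Z_i,t_i)-Z_i\|^2$$
*to within $\epsilon$. Then $\mathbb E\,\bar{\mathcal E}\le3\epsilon$ for small $t_0$.*

Suppose $p_0$ has exact dimension $d>0$ and $N=\lceil t_0^{-3\delta}\rceil$. For $t\le t_0^{7\delta/d}$, only a vanishing fraction of the mass lies within $\sqrt t$ of a training point. When $\delta$ is small, nearly all of the averaged loss therefore concerns scales finer than the sample resolves. The learner is not given the maps.

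## 4 Conclusion

For distributions generated by smooth hyperbolic dynamics, the number of balls needed to cover the support does not determine the size of a score network. Depth reduces the width exponent below any positive number, even with overlaps and unequal contraction rates.

The result has limitations. The accuracy is a fixed noise-normalized tolerance, which is weaker than the absolute tolerance of Mu et al., and we give no rate for how small $t_0$ must be. The theorem is compatible with a $t_0^{-d/2}$ minimax bound over all distributions. In particular, it does not cover the random trees in their experiments, which make a fresh choice at every node. Flows such as the Lorenz system have a zero exponent and are also not covered. The optimal dependence on depth, and whether gradient descent finds such networks, remain open.

## A Proof of Theorem 1

Choose $I$ so large that the width in Theorem 4 is at most $t_0^{-\delta}$. Apply Theorem 3 with cost $1/I$ and an accuracy $\eta$ to be chosen. Let $\nu$ and $e_\theta$ be given by (4) and Theorem 4.

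By conditional Jensen,
$$\|e_t-\mathrm{Clamp}_R(e_t)\|_{L^2(p_t)}\le\|Z-\mathrm{Clamp}_R(Z)\|_{L^2}=:\zeta_R, \tag{5}$$
and $\zeta_R\to0$ as $R\to\infty$. Clamping is 1-Lipschitz, so clamping a network increases $\sqrt{\mathcal E_t}$ by at most $\zeta_R$. Fix $R$ with $\zeta_R^2\le\epsilon/8$.

### A.1 Proof of Part 1

By the chain rule, $\mathrm{KL}(p_0\|\nu)$ is a sum of $I$ conditional divergences, one for each step of (4). Each is at most the divergence between $p_0$ and $\bar w_{k_i}$ on level-$k_i$ cells. Hence $\mathrm{KL}(p_0\|\nu)\le I\eta k$.

The relative de Bruijn identity and data processing give
$$\int_{t_0}^T\mathbb E_{p_t}\|e_t-e_t^\nu\|^2\frac{dt}t\le2\ln2\cdot\mathrm{KL}(p_{t_0}\|\nu_{t_0})\le 2\ln 2\cdot I\eta k .$$
Since $\ln(T/t_0)\sim k\ln2$, Theorem 4 yields $\bar{\mathcal E}\le4I\eta+o(1)$. Take $\eta$ small and clamp the output.

### A.2 Proof of Parts 2 and 3

Now use the $\ell^1$ version of Theorem 3. At each step of (4), the conditional laws of $p_0$ and $\nu$ differ in $\ell^1$ by at most $2\eta$ on $p_0$-average. Thus $\|p_0-\nu\|_1\le\eta':=2I\eta$.

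For part 3, first start the approximate backward SDE from $\nu_T$. Girsanov's theorem (see Chen et al., 2023) and Theorem 4 bound the divergence of $\nu_{t_0}$ from its output by $O(k^{-2}\ln(T/t_0))=o(1)$. Replacing $\nu_T$ by $p_T$, and $\nu_{t_0}$ by $p_{t_0}$, costs at most $\eta'$ in total variation.

For part 2, note that
$$p_te_t-\nu_te_t^\nu=\int\frac{x-y}{\sqrt t}\,\varphi_t(x-y)\,(p_0-\nu)(dy).$$
Therefore $\int\|p_te_t-\nu_te^\nu_t\|\,dx\le\sqrt n\,\eta'$. Also $\int|p_t-\nu_t|\,dx\le\eta'$. By Markov's inequality, outside a set of $p_t$-probability $2\sqrt{\eta'}$,
$$|1-\nu_t/p_t|\le\sqrt{\eta'},\qquad\|e_t-(\nu_t/p_t)e_t^\nu\|\le\sqrt{n\eta'} .$$
For $\eta'\le1/4$, these imply $\|e_t^\nu-e_t\|\le2\sqrt{\eta'}(\sqrt n+\|e_t\|)$. Since $\mathbb E\|e_t\|^2\le n$,
$$\mathbb E_{p_t}\|\mathrm{Clamp}_R(e^\nu_t)-\mathrm{Clamp}_R(e_t)\|^2\le16n\eta'+8nR^2\sqrt{\eta'} .$$
For small $\eta$, this bound, (5) and Theorem 4 prove part 2 for $\mathrm{Clamp}_R(e_\theta)$. ∎

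## B Proof of Theorem 2

Multiply the maps by a smooth cutoff equal to one near the support, so that all their derivatives are bounded. Let $\Lambda\ge2$ be at least twice their Lipschitz constants.

### B.1 Proof Step 1: Nearby Orbits

Write $A(i,l)=A_{i-1}\cdots A_l$ for $i\ge l$. We use the following standard form of the multiplicative ergodic theorem. See Barreira and Pesin (2007), and for non-invertible matrices Froyland et al. (2010) and Dragičević and Froyland (2018).

**Tempered dichotomy.** *If $\lambda\in\mathbb R$ is not a Lyapunov exponent, there are $\gamma>0$, stationary projections $\Pi_l$ and stationary variables $L_l\ge1$ with the following properties almost surely. One has $\log L_l=o(|l|)$ and $A_l\Pi_l=\Pi_{l+1}A_l$. The matrix $A_l$ maps $\ker\Pi_l$ bijectively onto $\ker\Pi_{l+1}$, which defines $A(i,l)$ on $\ker\Pi_l$ for $i<l$. Finally,*
$$\|A(i,l)\Pi_l\|\le L_l2^{(\lambda-2\gamma)(i-l)}\quad(i\ge l),$$
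$$\|A(i,l)(\mathrm{Id}-\Pi_l)\|\le L_l2^{(\lambda+2\gamma)(i-l)}\quad(i\le l).$$

Replacing $L_l$ by $\sup_iL_i2^{-|i-l|}$, we may also assume $L_{l+1}\le2L_l$. The next lemma is the usual Lyapunov–Perron estimate.

**Lemma 1.** *For such $\lambda$ there is $c>0$ with the following property. Suppose $X'_{l+1}=f_{\omega_l}(X'_l)$ for $a\le l<b$, and that $v_l=X_l'-X_l$ satisfies $\|v_l\|\le c/L_l$ on $[a,b]$. Then for $i\in[a,b]$,*
$$\|v_i\|\le2L_a2^{(\lambda-\gamma)(i-a)}\|v_a\|+2L_b2^{(-\lambda-\gamma)(b-i)}\|v_b\| . \tag{6}$$

*Proof.* Taylor's theorem gives $v_{l+1}=A_lv_l+g_l$ with $\|g_l\|\le C\|v_l\|^2\le2Cc\|v_l\|/L_{l+1}$. Solve the $\Pi$-component forward and the complementary component backward:
$$v_j=A(j,a)\Pi_av_a+A(j,b)(\mathrm{Id}-\Pi_b)v_b+\sum_{l=a}^{j-1}A(j,l+1)\Pi_{l+1}g_l-\sum_{l=j}^{b-1}A(j,l+1)(\mathrm{Id}-\Pi_{l+1})g_l .$$
Put $u_j=2^{-\lambda(j-i)-\gamma|j-i|}\|v_j\|$. The dichotomy and the triangle inequality give
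$$u_j\le L_au_a+L_bu_b+C'c\sum_l2^{-\gamma|j-l|}u_l .$$
For small $c$ the last term is at most $\frac12\max_lu_l$. Hence $u_i\le2(L_au_a+L_bu_b)$, which is (6). ∎

The form of (6) is unchanged when time is reversed and $\lambda$ is replaced by $-\lambda$. We use this to treat the past and the future alike.

### B.2 Proof Step 2: Existence of a Code

We follow the partition construction of Mañé (1981). Take $\lambda=0$ and choose $L^*$ with $\mathbb P(L_0\le L^*)>0$. Call a time $j$ *good* if $L_j\le L^*$. Let $r_j$ be the time until the next good time if $j$ is good, and let $r_j=0$ otherwise. For a large constant $C$, set
$$\xi_j=(\omega_j,\ r_j,\ [X_j]_{Cr_j}).$$
Kac's lemma gives $\mathbb Er_0=1$. So $H(r_0)<\infty$, and $H(\xi_0)\le H(\omega_0)+H(r_0)+nC<\infty$.

Suppose two codes agree on $[a,b]$, and let $a'\ge a$ be the first good time. For $l\in[a',b]$, let $j\le l$ be the last good time. Then
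$$\|v_l\|\le\sqrt n\,2^{-Cr_j}\Lambda^{r_j},\qquad L_l\le L^*2^{r_j}.$$
For large $C$, Lemma 1 applies on $[a',b]$ and gives $\|v_i\|\le2c\,(2^{-\gamma(i-a')}+2^{-\gamma(b-i)})$. For $i<a'$, bound $\|v_i\|$ by the diameter of the support. This proves (1) with $\kappa=\min\{\gamma,1\}$ and $\tau_a=a'-a+C'$.

From now on, $\xi$ is any code.

### B.3 Proof Step 3: A Short Context Predicts as Well as a Long One

Define
$$\psi(p)=\sup_{\mathbb P(E)\le p}\Big\{H(\mathbf 1_E)+\mathbb E\big[\mathbf 1_E\log(1/\pi(\xi_0))\big]\Big\}.$$
Since $H_0<\infty$, we have $\psi(p)\to0$ as $p\to0$. Let $V$ be a tuple of $m$ code symbols, and let the discrete variables $\Gamma,\Gamma'$ differ with probability at most $p$. Then
$$H(V\mid\Gamma')\le H(V\mid\Gamma)+m\psi(p). \tag{7}$$
To see this, reveal the event $E=\{\Gamma\ne\Gamma'\}$ at cost $H(\mathbf 1_E)$. The contribution of $E^c$ is at most $H(V\mid\Gamma)$. By Gibbs' inequality, that of $E$ is at most $\sum_j\mathbb E[\mathbf 1_E\log(1/\pi(\xi_j))]$, summed over the symbols of $V$.

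Put
$$F_+(j,s)=H\big(\xi_0\mid\xi_{(-\infty,0)},[X_{-j}]_s\big),\qquad G_+(j,s)=H\big(\xi_0\mid\xi_{[-2j,0)},[X_{-j}]_s\big).$$
Define $F_-$ and $G_-$ by reversing the sign of every time index. All four are nonincreasing in $s$, and $F_\pm\le G_\pm\le H_0$.

**Lemma 2.** *Let $\chi>0$, and suppose that neither $\chi$ nor $-\chi$ is a Lyapunov exponent. Then $F_\pm(j,\chi j)$ and $G_\pm(j,\chi j)$ converge to a common limit $h_\pm(\chi)$ as $j\to\infty$.*

*Proof.* We treat the sign $+$ with $\lambda=\chi$. The other case is the same with time reversed and $\lambda=-\chi$.

Fix $p>0$ and put $\gamma'=\min\{\kappa,\gamma\}/2$. By stationarity there is $C$ such that, for every $j$, with probability at least $1-p$,
$$\tau_{-2j}\le C\quad\text{and}\quad L_l\le C2^{\gamma'|l|}\ \text{ for all }l .$$

For each of the countably many values of the observation $(\xi_{[-2j,0)},[X_{-j}]_{\chi j})$, choose one realization $X'$ having that value. On the event above, (1) gives $\|v_l\|\le2^{-\kappa(|l|-1-C)}$ for $-j\le l<0$. Hence Lemma 1 applies on $[-j,-i_0]$, where $i_0$ does not depend on $j$. For $i_0\le i\le j$ it gives
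$$\|v_{-i}\|\le C'2^{\gamma'j+(\chi-\gamma)(j-i)-\chi j}+C'2^{-(\chi+\gamma)i}.$$

For fixed $i$, the first term tends to zero as $j\to\infty$. By (2), if $i$ is large and then $j$ is large, $[X'_{-i}]_{\chi i}=[X_{-i}]_{\chi i}$ with probability at least $1-2p$. Since $X'$ is a function of the observation, (7) gives
$$G_+(j,\chi j)\le H\big(\xi_0\mid\xi_{[-2j,0)},[X_{-i}]_{\chi i}\big)+\psi(2p).$$
Conditional entropy converges along increasing $\sigma$-fields, so
$$\limsup_jG_+(j,\chi j)\le F_+(i,\chi i)+\psi(2p).$$
Take the lower limit in $i$, and then let $p\to0$. Together with $F_+\le G_+$, this proves the lemma. ∎

### B.4 Proof Step 4: Recovering Positions from Symbols

**Parameters.** Choose $\beta\in(0,M^{-3}]$ so that none of the numbers $\pm\chi_b$ is a Lyapunov exponent, where $\chi_b=1/(b\beta)$ for $b=1,2,\dots$. This excludes only countably many $\beta$. Let $\gamma_0$ be the value of $\gamma$ for $\lambda=0$, and set
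$$B=\lceil2/(\gamma_0\beta)\rceil+2,\qquad \rho=2^{-\lfloor\kappa m/2\rfloor},\qquad s_b=\chi_b(M-2)m .$$
Note that $\chi_bbm\le k$, and that $s_b\le k/M$ when $b\ge M^2$.

**Tables.** Split each block into a fixed number of nearly equal intervals, each of length $\ell$ satisfying $\Lambda^\ell\le\rho^{-1/2}$. Call their left endpoints *nodes*.

For a node $l$ in block $b$, use a table indexed by the three typical blocks $\Xi_{b-1},\Xi_b,\Xi_{b+1}$. It returns the rounded position $c_l$ at time $l$ of one realization having these blocks. By (1), $\|X_l-c_l\|\le\rho$ at all nodes with probability $1-o(1)$. Entries for impossible or atypical inputs are arbitrary.

Let $l'$ be the next node. The same table returns a Taylor polynomial $P_l$ of $f_{\omega_{l'-1}}\circ\cdots\circ f_{\omega_l}$ at $c_l$.

The $r$th derivatives of an $\ell$-fold composition are at most $C_r\Lambda^{r\ell}$. Indeed, by the chain rule and induction on $r$, their supremum $a_\ell$ obeys $a_{\ell+1}\le\frac\Lambda2a_\ell+C_r'\Lambda^{r\ell}$. So the remainder at degree $r-1$ on $B(c_l,\rho)$ is $O(\rho^{r/2})$.

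Choose $\zeta=2^{-O(k)}$, a power of two, with $\zeta\le2^{-3k}\Lambda^{-2Bm}$. A degree independent of $k$, and coefficients with $O(k)$ digits, make the error of $P_l$ on $B(c_l,\rho)$ at most $\zeta$. This passage from smooth maps to polynomials of bounded degree is in the spirit of Yomdin (1987).

**Feasibility.** A sequence $(y_l)$, indexed by the nodes in a time interval, is *feasible* if
$$\|y_l-c_l\|\le\rho,\qquad\|y_{l'}-P_l(y_l)\|\le\zeta$$
for all nodes $l$ and all consecutive nodes $l,l'$ of the interval. For a string $u$ of typical blocks, set $\mathrm{Dec}(u)=Q$ if feasible sequences on $[-(B-2)m,(B-2)m]$ exist and all of them have $y_0\in Q$.

**Lemma 3.** *With probability $1-o(1)$, $\mathrm{Dec}(U)=Q$ and the following holds for all $M^2\le b<B$. There are feasible sequences on $[0,(b-2)m]$ with $y_0\in Q$, and all of them satisfy*
$$y_{(b-M)m}\in[X_{(b-M)m}]_{s_b}.$$
*The same holds with the signs of the times reversed.*

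*Proof.* Only boundedly many events are involved, so it suffices that each has probability $1-o(1)$. The true orbit is feasible with this probability.

Given any feasible $y$, let $X'$ be the exact orbit started from its earliest point. Each node introduces an error of at most $2\zeta$, which is amplified by at most $\Lambda^{2Bm}$. So $\|X'_l-y_l\|\le2^{-2k}$ at the nodes. It follows that $\|v_l\|\le3\rho$ at the nodes, and $\|v_l\|\le3\rho^{1/2}$ at all times in the interval.

For each of the finitely many $\lambda$ used below, $\max_{|l|\le Bm}L_l=2^{o(k)}$. Hence Lemma 1 applies.

For the decoder take $\lambda=0$. This gives $\|v_0\|\le2^{-\gamma_0(B-2)m+o(k)}\le2^{-2k+o(k)}$, and (2) shows that $y_0\in Q$.

For the second claim take $\lambda=\chi_b$. Here $\|v_0\|=O(2^{-k})$ and $\chi_bbm\le k$, so
$$\|v_{(b-M)m}\|\le2^{-\chi_bMm+o(k)}+2^{-(\chi_b+\gamma)(M-2)m+o(k)}\le2^{-s_b-\Omega(k)} .$$
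Again (2) gives the claim. For negative times take $\lambda=-\chi_b$. ∎

**Cost.** Consider the statements "$\mathrm{Dec}(u)=Q$" and "some feasible $y$ has $y_0\in Q$ and $y_{\pm(b-M)m}\in Q'$". Each is a first-order formula over the reals that does not depend on $k$. Its parameters are the centers, the polynomial coefficients, $\rho$, $\zeta$ and the corners of the cells.

By the Tarski–Seidenberg theorem (Basu et al., 2006), such a formula is equivalent to a fixed Boolean combination of sign conditions on fixed integer polynomials in the parameters. After the table lookups, it can therefore be evaluated in bounded depth and size $\mathrm{poly}(k)$.

Now test all $2^{n\lfloor s_b\rfloor}\le2^{nk/M}$ cells $Q'$ in parallel and return the first that passes, or a default if none does. This recovers the cell in Lemma 3 at cost $O(1/M)$.

### B.5 Proof Step 5: The Sampler

Assign a *context* $\Gamma_b$ to each block.

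- For $-M^2\le b<M^2$, the context is empty.
- For $M^2\le b<B$, it consists of the $2M+2$ preceding blocks and the cell $[X_{(b-M)m}]_{s_b}$.
- For the mirror block $-1-b$, it consists of the $2M+2$ following blocks and the cell $[X_{-(b-M)m}]_{s_b}$.

We claim that
$$\sum_{b=-B}^{B-1}H(\Xi_b\mid\Gamma_b)\le H(U\mid Q)+O(k/M). \tag{8}$$

Put $b_1=\lceil6B/M\rceil$. For $b<B$ we have $b_1/b\ge3/(M-2)$, and hence $s_b\ge\chi_{b+b_1}(M+1)m$. Each symbol of a block $b\ge M^2$ lies at a distance $j\in[Mm,(M+1)m]$ from the position in its context. The chain rule and Lemma 2 therefore give
$$H(\Xi_b\mid\Gamma_b)\le m\,h_+(\chi_{b+b_1})+o(k).$$
The mirror block obeys the same bound with $h_-$. Each central block contributes at most $mH_0$.

For a lower bound on $H(U\mid Q)$, reveal $\xi_0,\xi_1,\dots$ and then $\xi_{-1},\xi_{-2},\dots$. Extra conditioning lowers entropy, so the symbol at time $\pm j$ contributes at least $F_\pm(j,k)$. In block $b\ge M^2$ and in its mirror, $j\ge bm$, so $k\le\chi_{b-1}j$ for large $k$. By Lemma 2,
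$$H(U\mid Q)\ge m\sum_{b=M^2}^{B-1}\big(h_+(\chi_{b-1})+h_-(\chi_{b-1})\big)-o(k).$$

For each sign, all but at most $b_1+1$ terms of the upper bound cancel against the lower bound. The difference is thus at most $2(M^2+b_1+1)mH_0+o(k)$. This is $O(k/M)$, because $m\le k/M^3$ and $Bm\le(2/\gamma_0+3)k$. This proves (8).

Replace each atypical block by a symbol $*$, and write $\bar\Xi_b$ and $\bar U$ for the results. Order the blocks as follows: the central ones, then the positive side outward, then the negative side outward. Step 4 computes a context $\hat\Gamma_b$ from $Q$ and the earlier blocks of $\bar U$, and $\hat\Gamma_b=\Gamma_b$ with probability $1-o(1)$. By (7),
$$H(\bar\Xi_b\mid\hat\Gamma_b)\le H(\Xi_b\mid\Gamma_b)+o(k),\qquad H(\bar U\mid Q)\ge H(U\mid Q)-o(k). \tag{9}$$

The sampler draws the blocks in this order, each from a rounded version of the conditional law of $\bar\Xi_b$ given $\hat\Gamma_b$. To round, let $J$ be the least power of two that is at least twice the number of block values. Replace each probability $p$ by $\lceil Jp/2\rceil/J\ge p/2$, and give the remaining mass to $*$.

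Each draw is a table lookup on the context and $\log J$ random bits, which is $O(k/M)$ bits in all. The value $q(u\mid Q)$ is a product of $2B$ table entries. This proves part 1.

For part 2, put $\Delta=\log\big(\mathbb P(\bar U\mid Q)/q(\bar U\mid Q)\big)$. By (8) and (9),
$$\mathbb E\Delta\le\sum_bH(\bar\Xi_b\mid\hat\Gamma_b)+2B-H(\bar U\mid Q)=O(k/M).$$
The negative part of a log-likelihood ratio has expectation at most 1. Markov's inequality therefore gives $\mathbb P(\Delta>k/\sqrt M)=O(M^{-1/2})$. Since $\bar U=U$ with probability $1-o(1)$, Lemma 3 completes the proof. ∎

## C Proof of Theorem 3

Apply Theorem 2 with a large $M$.

**A prior on histories.** Let $\hat P$ be the law of the Markov chain on blocks that has the same one-block and two-block marginals as $U$. The numbers $E_m=H(\xi_{[0,m)})-mh$ are nondecreasing and $o(m)$, and
$$\mathrm{KL}(\mathrm{Law}(U)\|\hat P)=E_m+(2B-1)(E_{2m}-E_m)-E_{2Bm}\le2B(E_{2m}-E_m).$$
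This is $o(k)$ in general, and $o(1)$ if the excess entropy is bounded.

Put $\alpha=2^{-k/M}$ in the first case and $\alpha=1-1/M$ in the second. By Markov's and Pinsker's inequalities respectively, $\hat P(U)\ge\alpha\,\mathbb P(U)$ with probability $1-o(1)$.

**The estimator.** For a cell $Q$, draw $N=\lceil2^{2k/\sqrt M}\rceil$ independent samples $u_i\sim q(\cdot\mid Q)$. Use the same random bits for every $Q$. Set
$$\hat w(Q)=\frac1N\sum_{i=1}^N\frac{\hat P(u_i)\,\mathbf 1\{\mathrm{Dec}(u_i)=Q\}}{q(u_i\mid Q)} .$$
Each string decodes to at most one cell, so $\mathbb E\sum_Q\hat w(Q)\le1$.

Let $\mathcal A$ be the set of pairs $(u,Q)$ that satisfy both conditions in part 2 of Theorem 2 and also $\hat P(u)\ge\alpha\mathbb P(u)$. For cells with $p_0(Q)>0$, define
$$S_Q=\frac1N\sum_i\mathbf 1_{\mathcal A}(u_i,Q)\,\frac{\mathbb P(u_i\mid Q)}{q(u_i\mid Q)} .$$
Since $\mathbb P(u)\ge p_0(Q)\mathbb P(u\mid Q)$, we have $\hat w(Q)\ge\alpha\,p_0(Q)S_Q$. Moreover, $\mathbb ES_Q=\mathbb P(\mathcal A\mid Q)$ and $\operatorname{Var}S_Q\le2^{k/\sqrt M}/N\to0$. Hence
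$$\mathbb E\sum_Qp_0(Q)|1-S_Q|\le\eta_M,\qquad\eta_M=O(M^{-1/2}).$$

**Fixing the randomness.** In the general case, Markov's inequality provides bits for which
$$\sum_Q\hat w(Q)\le3,\qquad\sum_Qp_0(Q)|1-S_Q|\le3\eta_M.$$
Then $\hat w(Q)\ge\alpha p_0(Q)/2$ outside cells of total mass $6\eta_M$.

With bounded excess entropy, use instead
$$\mathbb E\sum_Q|\hat w(Q)-p_0(Q)|\le2\,\mathbb E\sum_Q\big(p_0(Q)-\hat w(Q)\big)_+\le2(1/M+\eta_M),$$
and fix bits that achieve this bound.

**Rounding.** On typical strings, $\hat P$ is a product of $2B$ entries from tables of cost $O(\beta)$. Nonzero values of $q$ are at least $2^{-O(k)}$. So $O(k)$ digits suffice to compute, at cost $O(M^{-1/2})$, a number $w_k(Q)$ with
$$2^{-(n+1)k}\le w_k(Q)-\hat w(Q)\le3\cdot2^{-(n+1)k}.$$
It satisfies (3).

In the general case, the divergence in the theorem is at most $2+\log(2/\alpha)+6\eta_M(n+1)k=O(kM^{-1/2})$. With bounded excess entropy, normalization at most doubles the $\ell^1$ error, which is $O(M^{-1/2})$. Taking $M$ large finishes the proof. ∎

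## D Proof of Theorem 4

### D.1 Proof Step 1: Reduction to a Local Sum

Write $\sigma=\sqrt t\ge2^{-k/2}$ and $z=(x-y)/\sigma$, so that
$$e_t^\nu(x)=\frac{\int z\,e^{-\|z\|^2/2}\,\nu(dy)}{\int e^{-\|z\|^2/2}\,\nu(dy)} . \tag{10}$$
Suppose $x$ is within $k\sigma$ of the unit cube. By (3) and (4), every level-$k$ cell has $\nu$-mass at least $2^{-O(k)}$. The nearest such cell shows that the denominator of (10) is at least $2^{-O(k)}e^{-(k+1)^2/2}$. Discarding any set of points with $\|z\|>2k$ therefore changes (10) by at most $e^{-k^2}$ for large $k$.

Let $k_i$ be the first level with $2^{-k_i}\le\sigma2^{-k/I}$. It exists because $I\ge2$, and it satisfies $2^{-k_i}\ge\sigma2^{-2k/I}$. Keep the level-$k_i$ cells in a box of half-width about $3k\sigma$ around $x$. There are $2^{O(k/I)}$ of them.

On each such cell, replace $z$ by a single value that is accurate to $O(2^{-k/I})$. The Gaussian factors change by a relative $O(k2^{-k/I})$, so (10) changes by $O(k^22^{-k/I})$.

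### D.2 Proof Step 2: The Circuit

Suppose $x$ and $t$ are given in binary with error $O(2^{-2k})$. The circuit performs four operations.

1. It finds $\sigma$ to relative accuracy $2^{-2k/I}$ by comparing $t$ with a geometric grid. This value is used to choose the level and the box, which affects only constants in Step 1.
2. It computes the $\nu$-mass of each retained cell from (4), to relative accuracy $2^{-k}$. This takes at most $I2^{nk/I}$ evaluations of the weights per cell.
3. It rounds each $z$ and reads the Gaussian factor from a table with $O(k/I)$ input bits and $O(k^2)$ output digits.
4. It forms the two sums in (10) and divides.

The total cost is $O(1/I)$.

### D.3 Proof Step 3: Conversion to a ReLU Network

For an integer $s$, $\mathbf 1\{s\ge1\}=\mathrm{ReLU}(s)-\mathrm{ReLU}(s-1)$. So a ReLU network simulates the circuit exactly on binary inputs, and a linear layer converts its output digits to numbers.

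It remains to extract digits from the real inputs. Rescale each relevant input range, which has length $O(k)$, to $[0,1)$. A layer of $2^{k/I}$ steep ramps finds the leading digit in base $2^{k/I}$. Subtract this digit, rescale, and repeat $3I$ times. With steep enough ramps, the result is exact unless the input is within $2^{-10k}$ of a multiple of $2^{-3k}$.

To handle every $t$, we use the median device of Lu et al. (2021). Run three copies, with the rescaled time shifted by $0$, $3\cdot2^{-10k}$ and $6\cdot2^{-10k}$. At most one copy receives an exceptional time, so the coordinatewise median is accurate. Finally apply $\mathrm{Clamp}_{3k}$. This does no harm, since $\|e_t^\nu\|\le3k$ in the region of Step 1.

Under $p_t$ or $\nu_t$, each coordinate of $x$ has density at most $2^{k/2}$. Hence, for large $k$, the probability that $x$ is exceptional or farther than $k\sigma$ from the cube is at most $2^{-6k}$. On this event the error is at most $3k\sqrt n+2^{k/2}(\|x\|+\sqrt n)$. By Cauchy–Schwarz, it contributes $O(2^{-2k})$ to the mean squared error. Elsewhere the error is $O(k^22^{-k/I})$. ∎

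## E Proof of Theorem 5 and Corollary 1

### E.1 Proof of Theorem 5

Put $a=d-n+1>0$, and suppose that $(W+1)^D<t_0^{-a/4}$. For $t\in[t_0,t_0^{2/3}]$ and $\sigma=\sqrt t$, this gives $(W+1)^D\le\sigma^{-3a/4}$.

Fix $R,\eta>0$ and let $g=\mathrm{Clamp}_R(e_\theta(\cdot,t))$. As in Telgarsky (2016), each hidden layer multiplies the number of affine pieces along a line by at most $W+1$. Each coordinate of $g$ therefore has total variation at most $2R(W+1)^D$ along every line.

By Egorov's theorem, $p_0=\mu+\mu'$, where $\mu'$ has mass at most $\eta$ and $\mu(B(x,r))\le Cr^{d-a/8}$ for all $x$ and $r$. Then $\mu*\varphi_t\le C'\sigma^{d-n-a/8}$, with Gaussian decay outside a bounded set. Integrate by parts and bound each $\partial_ig_i$ along lines parallel to the $i$th axis:
$$\int\mathbb E\langle g(y+\sigma Z),Z\rangle\,\mu(dy)=\sigma\int(\operatorname{div}g)\,(\mu*\varphi_t)\,dx\le C''R(W+1)^D\sigma^{7a/8}\le C''R\,\sigma^{a/8}.$$
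The part $\mu'$ contributes at most $nR\eta$. Since $\mathbb E\langle g,e_t\rangle=\mathbb E\langle g,Z\rangle$,
$$\mathbb E\|g-e_t\|^2\ge\mathbb E\|e_t\|^2-2nR\eta-2C''R\sigma^{a/8}.$$

By (5), $\|g-e_t\|_{L^2}\le\sqrt{\mathcal E_t}+\zeta_R$. Choose $R$ large, then $\eta$ small, then $t_0$ small. This shows that $\mathcal E_t\ge\mathbb E\|e_t\|^2-o(1)$, uniformly over these times and networks.

Exact dimension $d$ implies $H([Y]_s)=ds+o(s)$ (Young, 1982). In nats, the differential entropy of $p_t$ differs by $O(1)$ from $\ln2\cdot H([Y]_{\log(1/\sigma)})+n\ln\sigma$. It therefore equals $\frac{n-d}2\ln t+o(\ln(1/t))$. By de Bruijn's identity, its derivative in $t$ is $\mathbb E\|e_t\|^2/(2t)$. Hence
$$\int_{t_0}^{t_0^{2/3}}\mathbb E\|e_t\|^2\frac{dt}t=\Big(\frac{n-d}3+o(1)\Big)\ln\frac1{t_0}.$$
So $\bar{\mathcal E}\ge(n-d)/3-o(1)$, which contradicts $\bar{\mathcal E}\le(n-d)/4$. ∎

### E.2 Proof of Corollary 1

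The population loss equals $\bar{\mathcal E}$ plus a constant, and by Theorem 1 the class contains a network with $\bar{\mathcal E}\le\epsilon$.

With $W=t_0^{-\delta}$, each output coordinate has pseudo-dimension $V=O(W^2\log W)$ at fixed depth (Bartlett et al., 2019). The functions $\|e_\theta\|^2-2\langle e_\theta,Z\rangle$ have the square-integrable envelope $nR^2+2\sqrt nR\|Z\|$. Relative to this envelope, their uniform metric entropy at radius $u$ is $O(V\log(2/u))$.

The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) bounds the expected uniform deviation between empirical and population means by $O(\sqrt{V/N})=o(1)$. Hence $\mathbb E\,\bar{\mathcal E}\le2\epsilon+o(1)$. ∎
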